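\documentclass[12pt,a4paper]{article}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb R}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\F}{\mathbb F}
\newcommand{\Ftwo}{\mathbb F_2}
\newcommand{\one}{\mathbf 1}
\newcommand{\T}{\mathsf T}
\newcommand{\inn}[1]{\langle #1\rangle}
\newcommand{\Pf}{\operatorname{Pf}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\poly}{\operatorname{poly}}
\newcommand{\GL}{\operatorname{GL}}

\title{Polynomial Kernels for MaxCut with Few Crossings and for Nearly-Graphic Binary Affine Optimization}
\author{Claude}
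\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

{\small\textbf{Abstract}: We prove that MaxCut on a graph drawn with $k$ crossings has a randomized kernel of size polynomial in $k$. This holds on every fixed surface and for integer weights written in unary. More generally, binary affine optimization has such a kernel whenever changing $k$ given entries of the constraint matrix leaves at most two ones in every column. The proof rests on a theorem about weighted matchings. In a graph with $k$ terminals and generic weights, the optimal matchings for all $2^k$ choices of covered terminals span a space of dimension at most $\binom k2+1$. We compute a space of this dimension from the derivatives of Pfaffians, without enumerating the choices, and describe the matchings in it by $O(k^4)$ quadratic equations. In contrast, MaxCut on graphs that become planar after $k$ contractions is at least as hard as CNF-SAT with $k$ variables, and has no polynomial kernel unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$.}

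\section{Introduction}

Decoding a linear code, finding a maximum cut and computing the frustration of a signed graph are all cases of one problem over $\Ftwo$. We state its decision version, together with its main special case. (Conventions are collected under ``Basic assumptions'' below.)

\begin{problem}[binary affine optimization, or BAO]
Given $A\in\Ftwo^{r\times m}$, $b\in\Ftwo^r$, $\Delta\in\Z^m$ and $\tau\in\Z$, decide whether some $x\in\{0,1\}^m$ satisfies $Ax=b$ over $\Ftwo$ and $\Delta^{\T}x\le\tau$ over $\Z$.
\end{problem}

\begin{problem}[Max-Lin$_2$ on graphs]
Given a graph $G=(V,E)$, $c\in\Ftwo^E$, $w\in\Z^E$ and $\tau\in\Z$, decide whether there is $x\in\Ftwo^V$ such that the edges $e=uv$ with $x_u+x_v\ne c_e$ have total weight at most $\tau$. MaxCut is the case in which every $c_e$ equals $1$.
\end{problem}

When every column of $A$ has at most two ones, BAO is a $T$-join problem and is solvable in polynomial time \cite{EJ}. This includes MaxCut on planar graphs \cite{Hadlock}. Several papers study instances close to these. For MaxCut on a graph drawn with $k$ crossings, Dahn, Kriege and Mutzel \cite{DKM} gave an algorithm with exponential factor $3^k$ when the drawing is 1-planar. Chimani et al.\ \cite{Chimani} and Kobayashi et al.\ \cite{Kobayashi} obtained the factor $2^k$ for all drawings. Fang, Shao and Wu \cite{FSW0,FSW} obtained the factor $2^k$ for graphs that become planar after $k$ given contractions, and for BAO with $k$ columns of weight greater than two.

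Each of these algorithms solves a full-size tractable instance exponentially many times. We ask whether the tractable part can instead be removed once, in polynomial time, leaving an equivalent instance of size polynomial in $k$. In other words, we ask for a \emph{polynomial kernel}. To our knowledge none was known, even for unweighted MaxCut with $k$ crossings in the plane. Our first result provides one.

\begin{theorem}\label{thm:crossing}
Max-Lin$_2$ on graphs, given with a drawing with $k$ crossings in a surface of Euler genus $g$, has a randomized kernel of size $\poly(k,2^g)$. In particular, MaxCut has a randomized polynomial kernel with respect to the number of crossings in a given drawing, in the plane or in any fixed surface.
\end{theorem}

We deduce this from a theorem on BAO, which uses the following refinement of the nearly-graphic certificates of \cite{FSW}.

\begin{definition}
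A $(k,\rho)$-certificate for $A\in\Ftwo^{r\times m}$ consists of $U\in\GL(r,2)$ and a decomposition $UA=A_0+A_1+A_2$ such that every column of $A_0$ has at most two ones, $A_1$ has at most $k$ ones in total, and $\rank(A_2)\le\rho$.
\end{definition}

\begin{theorem}\label{thm:bao}
BAO, given with a $(k,\rho)$-certificate, has a randomized kernel of size $\poly(k,2^\rho)$.
\end{theorem}

For example, if $k$ columns have weight three and the others have weight at most two, then the instance can be reduced to size $\poly(k)$.

In both theorems, a large weighted matching problem interacts with the rest of the instance through a few terminals. Let $G=(V,E)$ be a graph with a set $K$ of $k$ terminals. A \emph{$K$-matching} is a matching that covers every vertex outside $K$. For $S\subseteq K$, let $f(S)$ be the minimum weight of a $K$-matching whose set of covered terminals is $S$, with $f(S)=+\infty$ if there is none. We need a short description of these $2^k$ numbers, and we must find it without computing all of them.

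\begin{theorem}\label{thm:matching}
Let $G=(V,E)$ have $k\ge2$ terminals and edge weights $w$.
\begin{enumerate}
\item[(1)] Let $w\in\R^E$. The incidence vectors of the $K$-matchings that are the unique optimum for their set $S$ span a space of dimension at most $\binom k2+1$. This bound is best possible.
\item[(2)] Let $w\in\Z^E$ and $N=|V|+|E|+\sum_e|w_e|$. A randomized algorithm computes, in time $\poly(N)$, a string of $O(k^7\log N)$ bits which, with probability at least $1/2$, determines $f(S)$ for all $S\subseteq K$.
\end{enumerate}
\end{theorem}

The closest earlier results concern unweighted problems. Kratsch and Wahlstr\"om \cite{KW} obtained polynomial kernels by recording the existence of disjoint paths between terminals in a small matrix. Wahlstr\"om \cite{Wahlstrom} compressed the Tutte matrix onto the terminals, and Assadi, Khanna, Li and Tannen \cite{AKLT} gave small sketches for maximum cardinality matching. Eppstein and Vazirani \cite{EV} constructed matching-mimicking networks, with weights in the case of at most three terminals. In the presence of weights, the entries of the compressed matrix are rational functions whose degree grows with $N$, so the matrix is no longer small. This difficulty is already present in unweighted MaxCut, where the weights are the lengths of paths in the dual graph. Part (1) has no analogue for minimum cuts, since exponentially many terminal cuts can be linearly independent even in a planar graph \cite{KPZ}.

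Our method is to keep a low-dimensional space of solutions in place of the compressed matrix. The generating polynomials of all $2^k$ matching problems are functions of only $\binom k2+1$ of them, so their gradients lie in a space of that dimension. The lowest-order term of each gradient is the incidence vector of an optimal matching. Once the space of lowest-order terms is known, being a matching is a system of quadratic equations in few variables, and almost all of these equations are redundant.

Several ingredients are borrowed. Part (1) of Theorem~\ref{thm:matching} is an instance of the principle that tropicalization does not increase dimension, which goes back to Bieri and Groves \cite{BG}. We use the isolation lemma of Mulmuley, Vazirani and Vazirani \cite{MVV}, and we handle parity constraints in the Tutte matrix in the manner of Geelen and Kapadia \cite{GK}. Discarding linearly dependent low-degree equations is the sparsification method of Jansen and Pieterse \cite{JP}.

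Our last result shows that crossings cannot be replaced by contractions.

\begin{theorem}\label{thm:hard}
Given a CNF formula with $k$ variables, one can construct in polynomial time an unweighted simple graph $G$, an integer $\tau$ and a set $P$ of $k$ edges such that $G/P$ is planar, and $G$ has a cut with at least $\tau$ edges if and only if the formula is satisfiable. Consequently:
\begin{enumerate}
\item[(1)] unless $\mathrm{NP}\subseteq\mathrm{coNP/poly}$, MaxCut has no randomized kernel of size $\poly(|P|)$;
\item[(2)] an algorithm for MaxCut with exponential factor $(2-\varepsilon)^{|P|}$ would give one for CNF-SAT with factor $(2-\varepsilon)^k$.
\end{enumerate}
\end{theorem}

From such a set $P$, the construction in \cite[Section 5]{FSW} produces an equivalent BAO instance in which all columns outside $P$ have weight at most two. So the same lower bounds hold for the number of exceptional columns and for their rank. Under the assumption in (1), the parameter $k$ in Theorem~\ref{thm:bao} therefore cannot count columns in place of entries, and $2^\rho$ cannot be replaced by $\rho$.

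\paragraph{Paper organization}
Section~\ref{sec:dim} bounds the dimension of the optimal matchings and computes a space containing them. Section~\ref{sec:sketch} turns this space into a short string. Section~\ref{sec:bao} proves Theorem~\ref{thm:bao}, and Section~\ref{sec:cross} proves Theorem~\ref{thm:crossing}. Theorem~\ref{thm:hard} is proved in Appendix~\ref{app:hard}.

\paragraph{Basic assumptions}
\begin{itemize}
\item In all algorithmic statements, weights are integers of either sign, written in unary. This includes unweighted instances and polynomially bounded weights.
\item A \emph{randomized kernel of size $s$} is a randomized polynomial-time algorithm that outputs an instance of the same problem of length at most $s$. A negative instance is always mapped to a negative one. A positive instance is mapped to a positive one with probability at least $1/2$.
\item Graphs are finite and may have parallel edges. Graphs in which we take matchings have no loops. We write $\one_M$ for the incidence vector of an edge set $M$, and $w(M)=\sum_{e\in M}w_e$.
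\item A drawing is given combinatorially, as an embedding of the graph obtained by turning each crossing into a vertex of degree four.
\item We write $[n]=\{1,\dots,n\}$ and $z^+=\max\{z,0\}$. For a set $J$ of columns, $A_J$ is the corresponding submatrix and $\overline J$ is the complement. For a square matrix $T$, $T[X]$ is the principal submatrix on $X$. The Pfaffian of the empty matrix is $1$, and that of a matrix of odd order is $0$.
\end{itemize}

\section{Dimension of the optimal matchings}\label{sec:dim}

To accommodate the matrix $A_2$, we allow labels on the edges. Let $G=(V,E)$ have a set $K$ of $k$ terminals and labels $\gamma_e\in\Ftwo^\rho$. The vertices of $V_0=V\setminus K$ are called \emph{inner}. Put
\[
D=2^\rho\left(\binom k2+1\right).
\]

\begin{definition}
The type of a $K$-matching $M$ is the pair $(S,\beta)$, where $S$ is its set of covered terminals and $\beta=\sum_{e\in M}\gamma_e$. Given weights $\omega$, we call $M$ $\omega$-isolated if every other $K$-matching of the same type has strictly larger weight.
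\end{definition}

Throughout this section we assume that $G[V_0]$ has a perfect matching. This loses no generality. A matching algorithm either shows that there is no $K$-matching, in which case our claims are trivial, or finds one, say $M_0$. For each terminal $a$ covered by $M_0$, add a new terminal $a'$ and an edge $aa'$ of weight and label zero, and make $a$ inner. Deleting the new edges gives a bijection from the $K$-matchings of the new instance to those of the old one. It preserves weights and the partition into types, and $M_0$ is a perfect matching of the new inner vertices. The spaces constructed below are then projected to the original edges, which does not increase their dimension.

Let $\F$ be $\Q$ or $\F_p$ with $p$ an odd prime. Order $V$ so that $V_0$ comes first, and take an indeterminate $x_e$ for each edge. For $\chi\in\Ftwo^\rho$, let $T^\chi$ be the skew-symmetric matrix with
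\[
T^\chi_{uv}=\sum_{e\text{ joins }u,v}(-1)^{\inn{\chi,\gamma_e}}x_e\qquad(u<v),
\]
and put $\Pi^\chi_S=\Pf T^\chi[V_0\cup S]$ for $S\subseteq K$. The Pfaffian is a signed sum over the perfect matchings of $G[V_0\cup S]$. Orthogonality of characters therefore gives
\begin{equation}\label{eq:phi}
\Phi_{S,\beta}:=2^{-\rho}\sum_{\chi}(-1)^{\inn{\chi,\beta}}\Pi^\chi_S
=\sum_{M\text{ of type }(S,\beta)}\sgn(M)\prod_{e\in M}x_e,
\end{equation}
where $\sgn(M)=\pm1$.

The matrix $T^\chi[V_0]$ is nonsingular over $\F(x)$. Let $R^\chi$ be its Schur complement in $T^\chi$, a skew-symmetric matrix indexed by $K$. The Schur complement formula for Pfaffians reads
\begin{equation}\label{eq:schur}
\Pi^\chi_S=\Pi^\chi_\varnothing\cdot\Pf R^\chi[S].
\end{equation}
In particular $R^\chi_{ab}=\Pi^\chi_{\{a,b\}}/\Pi^\chi_\varnothing$ for $a<b$. We call the $D$ polynomials $\Pi^\chi_S$ with $|S|\in\{0,2\}$ \emph{basic}.

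For a rational function $\Psi$ of $x$, define
\[
\nabla\Psi=\left(x_e\frac{\partial\Psi}{\partial x_e}\right)_{e\in E}.
\]
For $\omega\in\Z^E$, a subscript $\omega$ denotes the substitution $x_e=t^{\omega_e}$, where $t$ is a new indeterminate. The substitution is always made after differentiating.

\begin{lemma}[gradients]\label{lem:gradient}
Suppose that $G[V_0]$ has a unique perfect matching of minimum $\omega$-weight. Let $W\subseteq\F(t)^E$ be the $\F(t)$-span of the vectors $(\nabla\Pi)_\omega$ with $\Pi$ basic. Then for every $\omega$-isolated $K$-matching $M$ there is $v\in W\cap\F[t]^E$ with $v(0)=\one_M$.
\end{lemma}

\begin{proof}
By uniqueness, the lowest term of $(\Pi^\chi_\varnothing)_\omega$ has coefficient $\pm1$, so $(\Pi^\chi_\varnothing)_\omega\ne0$ for every $\chi$.

Let $(S,\beta)$ be the type of $M$. By \eqref{eq:phi} and \eqref{eq:schur}, $\Phi_{S,\beta}$ is a polynomial expression in the basic polynomials and the inverses $1/\Pi^\chi_\varnothing$. The chain rule gives
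\[
\nabla\Phi_{S,\beta}=\sum_{\Pi\text{ basic}}h_\Pi\,\nabla\Pi,
\]
where each $h_\Pi$ is again such an expression. No denominator vanishes under the substitution, and hence $(\nabla\Phi_{S,\beta})_\omega\in W$. On the other hand, differentiating the right side of \eqref{eq:phi} gives
\[
t^{-\omega(M)}(\nabla\Phi_{S,\beta})_\omega
=\sum_{M'\text{ of type }(S,\beta)}\sgn(M')\,t^{\omega(M')-\omega(M)}\,\one_{M'}.
\]
The exponent is positive for every $M'\ne M$. So we may take $v$ to be $\sgn(M)$ times this vector.
\end{proof}

The next lemma is the standard construction of the limit of a family of subspaces. We include the proof because we need the algorithm.

\begin{lemma}[limit space]\label{lem:limit}
Let $W\subseteq\F(t)^E$ have dimension $d$ over $\F(t)$. Then
\[
W_0=\{v(0):v\in W\cap\F[t]^E\}
\]
has dimension $d$ over $\F$. If $\F=\F_p$ and $W$ is given by $D$ generators with polynomial entries of degree at most $\delta$, then a basis of $W_0$ can be computed in time $\poly(|E|,D,\delta,\log p)$.
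\end{lemma}

\begin{proof}
We may assume $d\ge1$. Let $Q(t)$ be a polynomial matrix whose rows form a basis of $W$. In the algorithm, choose the rows among the generators. Fix a set of $d$ columns on which $Q$ has nonzero determinant.

If $Q(0)$ has rank less than $d$, find $c\in\F^d$ with $c^{\T}Q(0)=0$ and $c_i=1$ for some $i$, and replace row $i$ by $c^{\T}Q(t)/t$. The rows still form a polynomial basis of $W$, and the maximum degree does not increase. The fixed determinant is divided by $t$ and remains a nonzero polynomial. So the process stops, and in the algorithm it stops after at most $d\delta$ steps.

Now $Q(0)$ has rank $d$, and its rows belong to $W_0$. Conversely, let $v=c(t)^{\T}Q(t)$ be a polynomial vector in $W$. Some $d\times d$ submatrix of $Q$ is invertible at $t=0$, so Cramer's rule shows that $c(t)$ has no pole at $0$. Hence $v(0)=c(0)^{\T}Q(0)$. Thus the rows of $Q(0)$ form a basis of $W_0$.
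\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}(1)]
Here $\rho=0$. The statement that given matchings are isolated is a finite system of strict homogeneous linear inequalities in the weights. So we can perturb $w$ to a generic rational vector and scale it to $\omega\in\Z^E$, in such a way that all $w$-isolated matchings are $\omega$-isolated and the hypothesis of Lemma~\ref{lem:gradient} holds. Take $\F=\Q$. By Lemmas~\ref{lem:gradient} and~\ref{lem:limit}, all these matchings lie in $W_0$, which has dimension at most $\binom k2+1$.

For sharpness, take a complete graph on $K$ together with a disjoint edge $e_0$. The sets $\{e_0\}$ and $\{e_0,ab\}$, for distinct $a,b\in K$, are the only $K$-matchings of their types, and their incidence vectors are linearly independent.
\end{proof}

\begin{remark}
The optimal matchings with $|S|\le2$ need not span the others. Take an inner edge $uv$, join terminals $a,b$ to $u$ and terminals $c,d$ to $v$, all with weight $0$, and add an edge $ac$ of weight $1$. This last edge is used by an optimum only when $S=K$. The divisions by $t$ in Lemma~\ref{lem:limit} are what uncover such edges.
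\end{remark}

\begin{lemma}\label{lem:space}
Let $w\in\Z^E$, let $N=|V|+|E|+\sum_e|w_e|$, and let $p$ be an odd prime. In randomized time $\poly(N,2^\rho,\log p)$ one can compute a subspace $L\subseteq\F_p^E$ of dimension at most $D$ with the following property. For each type that occurs, with probability at least $1/2$ the space $L$ contains the incidence vector of a minimum-weight $K$-matching of that type.
\end{lemma}

\begin{proof}
Let $m=|E|$, which we may assume positive. Choose $r_e\in[4m]$ independently and uniformly, and set $\omega_e=(4m^2+1)w_e+r_e$. In any family of edge sets, the $\omega$-minimum members are the $r$-minimum ones among the $w$-minimum ones.

The isolation lemma \cite{MVV} says that a fixed nonempty family of subsets of an $m$-element set has a unique $r$-minimum member with probability at least $1-m/(4m)=3/4$. Apply it to the $w$-minimum perfect matchings of $G[V_0]$, and to the $w$-minimum $K$-matchings of the given type. With probability at least $1/2$, both minima are unique. In that case $L=W_0$ has the required property, by Lemma~\ref{lem:gradient}. In every case $\dim W_0\le D$.

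It remains to compute the generators of $W$. Each basic polynomial is multilinear, so
\[
x_e\,\partial\Pi/\partial x_e=\Pi-\Pi|_{x_e=0}.
\]
Thus each entry of a generator is a difference of two Pfaffians of matrices of Laurent polynomials in $t$, with exponents bounded by $\poly(N)$. These can be computed in polynomial time, for example by the division-free algorithm of \cite{MSV}. Multiply the generators by a power of $t$ to make them polynomial, and apply Lemma~\ref{lem:limit}.
\end{proof}

\section{Sketches from quadratic equations}\label{sec:sketch}

A basis of $L$ still has $|E|$ coordinates. We now remove the dependence on the graph.

\begin{definition}
A sketch consists of a prime $p$, variables $y\in\F_p^d$, a list of equations of the form $\lambda(y)^2=\lambda(y)$ or $\lambda(y)=1$ with $\lambda$ linear, and $k+\rho+1$ further linear forms.

To decode a solution $y$, evaluate the further forms and represent their values by integers in $(-p/2,p/2)$. Read the first $k$ values as the incidence vector of a set $S\subseteq K$, the next $\rho$ values modulo $2$ as a label $\beta$, and the last value as a weight.
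\end{definition}

\begin{proposition}\label{prop:sketch}
In randomized time $\poly(N,2^\rho)$ one can compute a sketch with $d\le D$ variables and $O(D^3\log N)$ bits such that:
\begin{enumerate}
\item[(1)] every solution lies in $\{0,1\}^d$ and decodes to the type and weight of a $K$-matching;
\item[(2)] for each type that occurs, with probability at least $1/2$ some solution decodes to that type and its minimum weight.
\end{enumerate}
\end{proposition}

\begin{proof}
We may assume $N\ge2$. Choose a prime $p$ with $2N<p<4N$, compute $L$ by Lemma~\ref{lem:space}, and let $d=\dim L$. Choose $d$ edges whose coordinates determine a vector of $L$, and call these coordinates $y$. Then $L=\{(\ell_e(y))_{e\in E}:y\in\F_p^d\}$ for linear forms $\ell_e$, among which are $y_1,\dots,y_d$. Put $s_v=\sum_{e\ni v}\ell_e$, and consider the system
\begin{equation}\label{eq:system}
\ell_e^2-\ell_e=0\ \ (e\in E),\qquad
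s_v-1=0\ \ (v\in V_0),\qquad
s_a^2-s_a=0\ \ (a\in K).
\end{equation}
The first group says that $(\ell_e(y))_e$ is the incidence vector of an edge set $M$. In particular, $y\in\{0,1\}^d$. All degrees in $M$ are less than $p$, so the other two groups say exactly that $M$ is a $K$-matching. Hence the solutions of \eqref{eq:system} correspond bijectively to the $K$-matchings in $L$.

The left sides in \eqref{eq:system} lie in the space of polynomials of degree at most two in $d$ variables, which has dimension $\binom{d+2}2$. Keep a maximal linearly independent subfamily. Each discarded polynomial is a linear combination of the retained ones, so the solution set is unchanged.

As the further forms take
\[
s_a\ \ (a\in K),\qquad
\sum_{e:\,(\gamma_e)_i=1}\ell_e\ \ (i\in[\rho]),\qquad
\sum_{e\in E}w_e\ell_e.
\]
For any edge set, the corresponding integer sums have absolute value at most $N<p/2$, so decoding recovers them exactly. This proves (1), and (2) follows from Lemma~\ref{lem:space}. The sketch stores $O(D^2)$ linear forms, each with at most $D$ coefficients of $O(\log N)$ bits.
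\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matching}(2)]
Take $\rho=0$ and store $k+1$ independent sketches. For each $S$, report the least weight decoded together with $S$, or $+\infty$ if there is none. The reported value is never below $f(S)$, and it exceeds $f(S)$ with probability at most $2^{-k-1}$. A union bound over the $2^k$ sets completes the proof.
\end{proof}

\section{Kernel for BAO}\label{sec:bao}

We first compress to an auxiliary language in NP.

\begin{proposition}\label{prop:compress}
There are a language $\mathcal L\in\mathrm{NP}$ and a randomized algorithm with the following behavior. Given an instance of BAO with a $(k,\rho)$-certificate, of total length $N$, it runs in time $\poly(N,2^\rho)$ and outputs a string of length $\poly(k,2^\rho)$. For a negative instance the string is never in $\mathcal L$. For a positive instance it is in $\mathcal L$ with probability at least $1/2$.
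\end{proposition}

\begin{proof}
Replace $(A,b)$ by $(UA,Ub)$. We may assume $|\tau|\le N$. Write $A_2=BC$ with $B\in\Ftwo^{r\times\rho}$ and $C\in\Ftwo^{\rho\times m}$. Put $A'=A_0+A_1$ and $b^\alpha=b+B\alpha$. Then $Ax=b$ holds if and only if
\[
A'x=b^\alpha\quad\text{and}\quad Cx=\alpha\qquad\text{for some }\alpha\in\Ftwo^\rho.
\]
Let $J$ be the set of nonzero columns of $A_1$, and let $I$ be the set of nonzero rows of $A'_J$. Then $|J|\le k$ and $|I|\le3k$.

Every column of $A'_{\overline J}$ has at most two ones. Form a graph $H$ on $[r]\cup\{\star\}$ in which a column $j\notin J$ with support $\{u,v\}$, $\{u\}$ or $\varnothing$ is an edge $uv$, an edge $u\star$ or a loop at $\star$, respectively.

For each $\alpha$ we build a graph $G_\alpha$ by the usual reduction from $T$-joins to matchings. The two half-edges of each edge $j$ of $H$ become inner vertices, joined by a \emph{main edge} of weight $\Delta_j$ and label $C_j$. The \emph{cluster} of a vertex $v$ of $H$ consists of
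\begin{itemize}
\item the half-edges at $v$;
\item one more inner vertex, if $v\in[r]$ and $\deg_H(v)+b^\alpha_v$ is odd;
\item a terminal $a_v$, if $v\in I\cup\{\star\}$.
\end{itemize}
Add a complete graph on each cluster, with weights and labels zero. There are at most $3k+1$ terminals.

Select the main edges indicated by a vector $x_{\overline J}$. For $v\in[r]$, the number of uncovered inner vertices in the cluster of $v$ has parity $(A'_{\overline J}x_{\overline J}+b^\alpha)_v$. So the selection extends by cluster edges to a $K$-matching if and only if this parity is zero for all $v\in[r]\setminus I$. For $v\in I$, the extension covers $a_v$ exactly when the parity is one.

It follows that the instance is positive if and only if there are $\alpha$, $x_J$ and a $K$-matching $M$ of $G_\alpha$, of type $(S,\beta)$, such that
\begin{equation}\label{eq:test}
\begin{gathered}
a_v\in S\iff(A'_Jx_J)_v=1\qquad(v\in I),\\
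\beta+C_Jx_J=\alpha,\qquad w(M)+\Delta_J^{\T}x_J\le\tau.
\end{gathered}
\end{equation}
These conditions depend on $M$ only through its type and weight.

Output a sketch of each $G_\alpha$, the rows $I$ of $A'_J$, and $C_J$, $\Delta_J$ and $\tau$. Let $\mathcal L$ consist of the strings of this form for which there are $\alpha$, $x_J$ and a solution of the sketch indexed by $\alpha$ whose decoded type and weight satisfy \eqref{eq:test}. Such a witness is checked by modular arithmetic, so $\mathcal L\in\mathrm{NP}$.

By Proposition~\ref{prop:sketch}(1), an output in $\mathcal L$ implies that the instance is positive. For a positive instance, fix one triple $(\alpha,x_J,M)$ satisfying \eqref{eq:test} and apply Proposition~\ref{prop:sketch}(2) to the type of $M$. The output is then in $\mathcal L$ with probability at least $1/2$.

Let $D=2^\rho\bigl(\binom{3k+1}2+1\bigr)$. The output has $O(2^\rho D^3\log N)$ bits. If $\log_2N\le D$, this is $\poly(k,2^\rho)$. Otherwise $2^k\le2^D<N$. We can then try all $\alpha$, all $x_J$ and all $y\in\{0,1\}^d$ within the time bound, and output a constant string with the same answer.
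\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bao}]
If $2^\rho\ge N$, return the input. Otherwise Proposition~\ref{prop:compress} runs in polynomial time. BAO is NP-complete even with unit weights \cite{BMT}, so a polynomial-time reduction from $\mathcal L$ turns the output into an instance of BAO of length $\poly(k,2^\rho)$. Equip it with the certificate in which $U$ is the identity and $A_1$ is the whole matrix.
\end{proof}

\begin{remark}
The error is one-sided. Storing $q$ independent sketches of each $G_\alpha$ lowers it to $2^{-q}$, and the kernel then has size $\poly(k,2^\rho,q)$.
\end{remark}

\section{\texorpdfstring{Max-Lin$_2$}{Max-Lin2} on graphs with few crossings}\label{sec:cross}

It remains to show that each crossing costs only a constant number of matrix entries.

\begin{lemma}\label{lem:cross}
An instance of Max-Lin$_2$ on a graph drawn with $k$ crossings in a surface $\Sigma$ of Euler genus $g$ can be converted in polynomial time into an equivalent instance of BAO with a $(6k,g)$-certificate.
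\end{lemma}

\begin{proof}
Loops contribute a constant, so delete them. Draw a small circle around each crossing. Place new vertices $v_1,v_2,v_3,v_4$, in cyclic order, at the points where the circle meets the drawing. Erase the drawing inside the circle, and make the four arcs of the circle into edges. The resulting graph $G'$ is embedded in $\Sigma$.

Each edge $e$ of $G$ has been cut into one or more segments. Choose one of them and call it $\hat e$. There are $2k$ unchosen segments in total. Call $x\in\Ftwo^{V(G')}$ \emph{consistent} if it is equal at the two ends of each unchosen segment, and if $x_{v_1}=x_{v_3}$ and $x_{v_2}=x_{v_4}$ at each crossing. Every assignment on $G$ has a unique consistent extension, and in it the ends of $\hat e$ have the same values as the ends of $e$.

Introduce a variable $z_{uv}=x_u+x_v$ for each edge of $G'$. A vector $z$ arises in this way if and only if it is orthogonal to the cycle space of $G'$. The boundaries of the faces, taken modulo $2$, span a subspace of codimension at most $g$ in the cycle space, because the quotient embeds in $H_1(\Sigma;\Ftwo)$. So the vectors $z$ of consistent assignments are the solutions of three groups of homogeneous equations:
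\begin{itemize}
\item one equation for each face, with every variable in at most two of them;
\item at most $g$ equations for further cycles, found by Gaussian elimination;
\item $z_s=0$ for each unchosen segment $s$, and $z_{v_1v_2}+z_{v_2v_3}=0$ and $z_{v_2v_3}+z_{v_3v_4}=0$ for each crossing.
\end{itemize}
Padded with zero rows, the three groups give $A_0$, $A_2$ and $A_1$, respectively. The last has $2k+4k=6k$ ones. The weight of the violated edges equals
\[
\sum_ew_ec_e+\sum_e(1-2c_e)w_ez_{\hat e},
\]
evaluated in $\Z$. This is a linear objective plus a constant, which we subtract from $\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:crossing}]
If $2^g$ exceeds the input length, return the input. Otherwise apply Lemma~\ref{lem:cross} and Proposition~\ref{prop:compress}. Unweighted MaxCut is NP-complete \cite{GJS}, so the resulting string can be converted into a MaxCut instance of length $\poly(k,2^g)$. Draw its graph in a disc with straight edges in general position. The number of crossings is at most quadratic in the number of edges.
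\end{proof}

\section{Conclusion and outlook}

The optimal matchings of a graph with $k$ terminals lie in a space of quadratic dimension, and for unary weights a suitable space can be found in randomized polynomial time. This gives polynomial kernels for BAO with few exceptional entries and for MaxCut with few crossings. Exceptional columns and contractions admit algorithms with the same factor $2^k$, but they can encode arbitrary CNF formulas and so are unlikely to admit such kernels.

Three questions remain. First, the dimension bound holds for real weights, but our computation of $L$ is only pseudo-polynomial. Is there a polynomial kernel when the weights are written in binary? Second, randomness enters only through the isolation lemma, and we do not know whether it can be removed. Third, Theorem~\ref{thm:crossing} takes a drawing as input. A polynomial-time algorithm that draws every graph of crossing number $k$ with $\poly(k)$ crossings would make this unnecessary.

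\appendix
\section{Hardness for contraction distance}\label{app:hard}

We first construct a planar flow problem that tests all clauses at once, and then convert it into MaxCut.

\subsection{A planar flow problem}

Represent truth assignments by $y\in\{\pm1\}^k$. Let the formula have $m\ge1$ clauses, and let clause $i$ have $\ell_i$ literals. By repeating literals we may assume $\ell_i\ge2$. Let $a_{ij}$ be the number of positive occurrences of variable $j$ in clause $i$ minus the number of negative ones. Then $\sum_ja_{ij}y_j$ is the number of true literals minus the number of false ones, so
\begin{equation}\label{eq:clause}
y\text{ satisfies clause }i\iff -\ell_i\le-\sum_ja_{ij}y_j\le\ell_i-2.
\end{equation}
Put $L=4\max_i\ell_i$ and $n=k(2m+2)$.

The network has nodes $(i,s)$ for levels $0\le i\le m$ and columns $0\le s\le n$, and a node $\infty$ above level $0$. Divide the columns $1,\dots,n$ into $k$ consecutive blocks of equal size. In each block, give the columns the \emph{depths}
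\[
h_s=0,1,\dots,m,m,\dots,1,0
\]
in this order, and put $h_0=0$. For $s$ in block $j$ put $\sigma_s=(-1)^sy_j$, and put $\sigma_0=1$.

For $s<n$ there is a horizontal arc from $(i,s)$ to $(i,s+1)$. It carries an integer flow $\psi_{i,s}\in[-2L,2L]$ at cost $\kappa_{i,s}|\psi_{i,s}|$, where
\[
\kappa_{i,s}=(h_s-i)^++(h_{s+1}-i)^+.
\]
Let $\eta_{i,s}=1$ if $\kappa_{i,s}>0$, and let $\eta_{i,s}=0$ otherwise, including for $s\in\{-1,n\}$. If $\eta_{i,s}=1$, then $s$ and $s+1$ are in the same block, so $\sigma_{s+1}=-\sigma_s$.

A vertical arc enters $(i,s)$ from $(i-1,s)$, or from $\infty$ when $i=0$. It carries an integer flow $\varphi_{i,s}$ at no cost. In column $0$ we require $\varphi_{0,0}=0$ and $-\ell_i\le\varphi_{i,0}\le\ell_i-2$ for $i\ge1$. For $s\ge1$ we require $|\varphi_{i,s}|\le c_{i,s}$, where
\[
c_{i,s}=\bar c_{i,s}+\epsilon_{i,s},\qquad
\bar c_{i,s}=L\sum_{i'=i}^m(\eta_{i',s}+\eta_{i',s-1}).
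\]
Here $\epsilon_{i,s}=|a_{ij}|$ if $i\ge1$ and $s$ is the column of depth $m$ in block $j$ with $(-1)^sa_{ij}>0$. Otherwise $\epsilon_{i,s}=0$. Thus $\sum_s\sigma_s\epsilon_{i,s}=\sum_ja_{ij}y_j$ for $i\ge1$. Adjacent depths differ by at most one, so $c_{i,s}=0$ when $i>h_s$.

The bounds and costs do not depend on $y$. A \emph{$y$-flow} satisfies these bounds, the boundary condition $\varphi_{0,s}=\sigma_sc_{0,s}$ for $s\ge1$, and the conservation law
\begin{equation}\label{eq:conserve}
\varphi_{i,s}-\varphi_{i+1,s}=\psi_{i,s}-\psi_{i,s-1},
\end{equation}
in which nonexistent arcs carry zero. Summing \eqref{eq:conserve} over all levels from $i$ to $m$ shows that $\sum_s\varphi_{i,s}=0$ for each $i$. For every $y$, the \emph{base flow}
\[
\bar\varphi_{i,s}=\sigma_s\bar c_{i,s},\qquad\bar\psi_{i,s}=L\sigma_s\eta_{i,s}
\]
is a $y$-flow. Its vertical flows in column $0$ are zero. Put
\[
\theta=\sum_{s=1}^n\Bigl(h_sc_{0,s}-\sum_{i=1}^{h_s}c_{i,s}\Bigr).
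\]

\begin{lemma}\label{lem:flow}
There is a $y$-flow of cost at most $\theta$ if and only if $y$ satisfies the formula.
\end{lemma}

\begin{proof}
Put $\pi_{i,s}=\sigma_s(h_s-i)^+$, so that $\pi_{i,s}-\pi_{i,s+1}=\sigma_s\kappa_{i,s}$. For any $y$-flow, summation by parts and \eqref{eq:conserve} give
\begin{equation}\label{eq:dual}
\begin{aligned}
\sum_{i,s}\kappa_{i,s}|\psi_{i,s}|
&\ge\sum_{i,s}(\pi_{i,s}-\pi_{i,s+1})\psi_{i,s}
=\sum_{i,s}\pi_{i,s}(\varphi_{i,s}-\varphi_{i+1,s})\\
&=\sum_{s=1}^n\Bigl(h_sc_{0,s}-\sum_{i=1}^{h_s}\sigma_s\varphi_{i,s}\Bigr)\ge\theta.
\end{aligned}
\end{equation}

Suppose the cost is at most $\theta$. Then $\varphi_{i,s}=\sigma_sc_{i,s}$ for $s\ge1$ and $i\le h_s$. The same holds for $i>h_s$, where both sides vanish. Both $\varphi$ and $\bar\varphi$ sum to zero on each level, so $\varphi_{i,0}=-\sum_ja_{ij}y_j$ for $i\ge1$. By \eqref{eq:clause}, every clause is satisfied.

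Conversely, suppose that $y$ satisfies the formula. Define $\varphi$ by these same formulas. It respects the bounds and sums to zero on each level, so
\[
\psi_{i,s}=\sum_{s'\le s}(\varphi_{i,s'}-\varphi_{i+1,s'})
\]
satisfies \eqref{eq:conserve}. On each level, $\sum_s|\varphi_{i,s}-\bar\varphi_{i,s}|\le L/2$. Hence $|\psi_{i,s}-\bar\psi_{i,s}|\le L$. It follows that $|\psi_{i,s}|\le2L$, and that $\sigma_s\psi_{i,s}\ge0$ whenever $\kappa_{i,s}>0$. So both inequalities in \eqref{eq:dual} are equalities.
\end{proof}

\subsection{Conversion to MaxCut}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
The conversion has four steps.

\emph{Step 1: Boolean variables.} Replace each arc with range $[\alpha,\alpha']$ by $\alpha'-\alpha$ parallel edges with variables $b_e\in\{0,1\}$, so that its flow is $\alpha+\sum b_e$. On a horizontal arc with cost coefficient $\kappa$, charge $\kappa(1-b_e)$ on $2L$ of the edges and $\kappa b_e$ on the other $2L$. The cheapest way to represent a flow $\psi$ then costs $\kappa|\psi|$.

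At a node other than $\infty$, the \emph{literals} are $b_e$ for entering edges and $1-b_e$ for leaving edges. Conservation says that exactly $q$ of them are true, for a constant $q$ depending on the node. We have $q\ge1$, since the base flow lies strictly inside the range of every horizontal arc.

\emph{Step 2: reduction to $q=1$.} Suppose that a node has $q\ge2$ and literals $\lambda_1,\dots,\lambda_d$ in cyclic order. Replace it by a path $X_1Y_1X_2\cdots Y_{d-1}X_d$ and a new node $Z$. Attach the edge of $\lambda_i$ to $X_i$, and join $Y_i$ to $Z$ by an edge with variable $\mu_i$. Every new edge has a variable of cost zero, which is its literal at both ends. Require exactly one true literal at each $X_i$ and $Y_i$, and exactly $q-1$ at $Z$. This preserves planarity.

Counting the true path edges from both sides gives $d-\sum\lambda_i=d-1-\sum\mu_i$, so the new requirements force $\sum\lambda_i=q$. Conversely, suppose that the true literals have indices $i_1<\dots<i_q$. Set $\mu_i=1$ exactly for $i=i_1,\dots,i_{q-1}$. The vertices of the path that still need a true literal form subpaths of even order, and we match them along the path.

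Repeating this operation gives a plane graph $\Lambda$ of polynomial size in which every vertex other than $\infty$ requires exactly one true literal. The graph $\Lambda-\infty$ is connected, since the horizontal arcs and column $0$ connect the original grid.

\emph{Step 3: duality.} Let $b^0$ be an assignment meeting all requirements that represents the base flow for $y=(1,\dots,1)$. An assignment $b$ has an odd number of true literals at every vertex other than $\infty$ if and only if $b+b^0$ lies in the cycle space of $\Lambda$. By planar duality, this means that there is an assignment $x$ of bits to the faces with
\[
b_e=b^0_e+x_F+x_{F'}\pmod 2
\]
for every edge $e$, where $F,F'$ are the faces on its two sides.

Define the \emph{energy} of $x$ to be the cost of $b$ plus $(|\theta|+1)\sum_{v\ne\infty}(n_v-1)$, where $n_v$ is the number of true literals at $v$. Every $n_v$ is odd and the cost is nonnegative. So the energy is at most $\theta$ if and only if all requirements hold and the cost is at most $\theta$. The energy is an affine function of $b$. Hence it is a constant plus the weight of the cut defined by $x$ in the dual graph $\Lambda^*$, for polynomially bounded integer weights.

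The faces around $\infty$ are distinct, because $\Lambda-\infty$ is connected. Number them $F_0,F_1,\dots$ in cyclic order, starting just before the edges of block $1$. They form a cycle in $\Lambda^*$. Each block contributes a positive even number of edges at $\infty$. Identify all even-numbered faces into one vertex $u_0$. For each $j$, identify the odd-numbered faces within block $j$ into one vertex $u_j$. Call the resulting weighted graph $G_1$.

An assignment $x$ respects these identifications exactly when, in each block, the variables at $\infty$ either all agree with $b^0$ or all differ from it. These two cases are the boundary conditions for $y_j=1$ and $y_j=-1$. By Lemma~\ref{lem:flow}, $G_1$ has an assignment of energy at most $\theta$ if and only if the formula is satisfiable. Moreover, identifying $u_0,\dots,u_k$ amounts to contracting a cycle of $\Lambda^*$, up to loops, and so gives a planar graph.

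\emph{Step 4: removing weights.} Negate the weights to obtain a maximization problem, and delete loops. For each $j$, add two edges $u_0u_j$ of weights $1$ and $-1$, and let $P$ consist of the $k$ new edges of weight $1$. Replace each edge outside $P$, of weight $w$, by $w$ internally disjoint paths of length three if $w\ge0$, and by $|w|$ such paths of length two if $w<0$.

With its inner vertices placed optimally, a path of length three contributes $3$ to a cut if its ends are separated and $2$ otherwise. A path of length two contributes $1$ and $2$, respectively. So the optimum changes by a known constant. The resulting graph $G$ is simple and $G/P$ is planar. This completes the construction, and (2) follows at once.

For (1), the disjunction of $t$ CNF formulas of length $\nu$ is equisatisfiable with a CNF formula on at most $\nu+\lceil\log_2t\rceil$ variables: the formulas share their variables, and the additional variables select one formula. A kernel as in (1) would therefore compress such a disjunction to $\poly(\nu+\log t)$ bits, with error at most $1/4$ after two independent runs. A polynomial-time compression of this kind, into any language, implies $\mathrm{NP}\subseteq\mathrm{coNP/poly}$. This was proved by Fortnow and Santhanam \cite{FS} for deterministic compressions, and by Drucker \cite{Drucker} for those with bounded error.
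\end{proof}

\end{document}
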